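# The Optimal Price of Sparsification in One-Pass Graph-Based Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *harmonic function solution* (HFS) is a standard method for semi-supervised learning (SSL), but it needs the whole graph in memory. Calandriello, Lazaric, Valko and Koutis [1] compute it on a spectral sparsifier built in one pass. Their generalization bound depends on the extreme eigenvalues of the Laplacian and requires heavy regularization. In this paper, we determine how much test error one pass with $N$ words of memory must cost. For a graph with $n$ nodes and $l$ random labels, the optimal excess over the exact HFS at fixed high confidence is
$$\Theta\Big(\frac nN+\sqrt{\frac{n}{Nl}}\Big),$$
for polynomially bounded weights and $n\log^6 n\le N\le n^{2-\Omega(1)}$. The upper bound holds for every connected graph, every bounded labeling and every regularization level. The lower bound holds for all one-pass algorithms. A single sampled sparsifier can lose $\sqrt{n/N}$, so with enough labels the gain is quadratic.

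## 1 Introduction

Labels are often scarce in problems where similarities between examples are plentiful. Graph-based SSL records the similarities in a weighted graph and predicts with a function that fits the known labels and varies slowly along the edges. The best-known method of this kind is HFS [2, 3]. It reduces to one symmetric diagonally dominant (SDD) linear system, which can be solved in nearly linear time [4]. On dense graphs the obstacle is therefore memory: the $n$ nodes may fit while the $m$ edges do not.

The Sparse-HFS algorithm of Calandriello *et al.* [1] reads the edges once and maintains a $(1\pm\varepsilon)$ spectral sparsifier [5, 6, 7] in $O(n\log^2(n)/\varepsilon^2)$ space. It then solves a centered variant of HFS, called Stable-HFS, on the sparsifier. Their main theorem bounds the test error $R$ of the output by the empirical error $\widehat R$ of exact Stable-HFS:
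$$R(\tilde f)\le \widehat R(\hat f_{\rm st})+\frac{l^2\gamma^2\lambda_n^2M^2\varepsilon^2}{(l\gamma(1-\varepsilon)\lambda_2-1)^4}+\text{stability and deviation terms}.\tag{1}$$
Here $\gamma$ is the regularization parameter, $M$ bounds the labels, and $\lambda_2,\lambda_n$ are the extreme nonzero Laplacian eigenvalues. The later distributed version [8] also obtains its SSL guarantee from uniform stability and spectral approximation.

This approach has two limitations. First, it needs $l\gamma(1-\varepsilon)\lambda_2>1$. In that regime the mean squared prediction on the unlabeled nodes is at most $M^2l/(n-l)$ (Section 2), so with few labels the predictor is almost zero. Second, the proof of (1) expands a square and omits the cross term, which is linear in $\varepsilon$. This first-order effect is real: a sampled sparsifier with $N$ edges can increase the test error by order $\sqrt{n/N}$, however many labels are available (Section 3).

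Other work addresses related questions. Sadhanala *et al.* [9] study sparsification when every node is labeled. Johnson and Zhang [10] and Oberman [11] bound the error of Laplacian regularization on the full graph. The sketches of [12, 13] preserve a single quadratic form in less space than a sparsifier, but the test error is not such a form. The bias from inverting a sampled matrix is studied in [14, 15, 16], and iterative refinement with fresh sketches in [17, 18]. These results control the error or bias of a solution, and do not give a high-probability, second-order bound on its test error. We know of no earlier lower bound on that excess.

**Our contribution.** We introduce Select-HFS, a one-pass algorithm whose output satisfies, at fixed confidence,
$$R(\tilde f)\le R(\hat f)+O\big(M^2(\varepsilon^2+\varepsilon/\sqrt l)\big)$$
for $l\le n/2$, where $\hat f$ is the exact HFS. For polynomially bounded weights it uses $O(n/\varepsilon^2+n\log^3(n)/\varepsilon)$ words. The bound involves no eigenvalue, places no condition on $\gamma$, and compares test error with test error. We also prove that both of its terms are optimal.

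No algorithm with $O(n/\varepsilon^2)$ words can reliably reproduce the *predictions* of HFS to accuracy better than order $\varepsilon$. The result therefore cannot come from showing that $\tilde f$ is close to $\hat f$. Instead, we build a few candidates whose errors are, up to $O(\varepsilon^2)$, sums of independent centered terms. Each sum is harmless with constant probability, and leave-one-out validation finds a harmless one.

## 2 Graph-Based Semi-Supervised Learning

**Notation.** Let $\mathcal G=(\mathcal X,\mathcal E)$ be a connected simple graph with $n$ nodes, $m$ edges and weights $a_e>0$. Let $W$ be a known upper bound on $\sum_e a_e/\min_e a_e$. We write $\chi_i$ for the indicator of node $i$. For $e=\{i,j\}$ let $b_e=\chi_i-\chi_j$ and $\nabla_e x=x(i)-x(j)$. The Laplacian is $L=\sum_e a_eb_eb_e^\top$, and $\rho_e=b_e^\top L^+b_e$ is the effective resistance. Products and functions of vectors are taken entrywise. The letters $C,c$ denote positive absolute constants that may change between occurrences.

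The labels $y\in[-M,M]^n$ are fixed and arbitrary. They are revealed on a uniformly random set $\mathcal S$ of $l$ nodes. The other $u=n-l$ nodes form $\mathcal T$, and
$$R(f)=\frac1u\sum_{v\in\mathcal T}(f(v)-y(v))^2 .$$

**HFS.** Let $I_B$ be the diagonal indicator matrix of a set $B$. The harmonic function solution is
$$\hat f=\arg\min_f\ \tfrac1l(f-y)^\top I_{\mathcal S}(f-y)+\gamma f^\top Lf.\tag{2}$$
We will vary the training set while keeping $\gamma l$ fixed. For nonempty $B$ and $w\in B$, put
$$D_B=\frac{I_B}{\gamma l},\quad A_B=L+D_B,\quad f^B=A_B^{-1}D_By,\quad r^B=f^B-y,\quad h_w^B=A_B^{-1}D_B\chi_w .$$
Thus $\hat f=f^{\mathcal S}$. Since $A_B^{-1}$ has nonnegative entries and $A_B\mathbf 1=D_B\mathbf 1$,
$$h^B_w\ge0,\qquad \sum_{w\in B}h_w^B=\mathbf 1,\qquad \|f^B\|_\infty\le M.\tag{3}$$
Join every node of $B$ to an extra node, held at potential $0$, by an edge of weight $1/(\gamma l)$. For any $i\ne j$, the vector $\phi=A_B^{-1}(\chi_i-\chi_j)$ is the potential of a unit current from $i$ to $j$ in this network. The maximum principle and Rayleigh monotonicity give, for all $v$,
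$$\phi(j)\le\min\{0,\phi(v)\},\qquad \max\{0,\phi(v)\}\le\phi(i),\qquad \phi(i)-\phi(j)\le\rho_{ij}.\tag{4}$$

**Stable-HFS.** The variant used in [1, 3] shifts the labels so that $\sum_{\mathcal S}y=0$ and minimizes (2) over $f\perp\mathbf 1$. Write $\Theta=l\gamma\lambda_2$. Its solution satisfies $\Theta\|\hat f_{\rm st}\|_2^2\le\langle \hat f_{\rm st},I_{\mathcal S}y\rangle$. Hence $\|\hat f_{\rm st}\|_2\le M\sqrt l/\Theta$, which gives the bound quoted in the introduction. Guarantees for Stable-HFS transfer to HFS, because
$$R(\hat f)\le R(\hat f_{\rm st})+\frac{4M^2n}{u\,\Theta}.\tag{5}$$
To see this, note that shifting the labels does not change $\hat f-y$. For shifted labels, $\sum_{\mathcal S}\hat f=0$ and $\|\gamma lL\hat f\|_2=\|I_{\mathcal S}(y-\hat f)\|_2\le M\sqrt l$. So the mean $\bar f$ of $\hat f$ obeys $\sqrt l\,|\bar f|\le\|\hat f-\bar f\mathbf 1\|_2\le M\sqrt l/\Theta$. The difference $\hat f-\hat f_{\rm st}$ is a multiple of $A_{\mathcal S}^{-1}\mathbf 1\ge0$, so its $\ell_1$ norm is $n|\bar f|$. Convexity of $R$ and $|\hat f-y|\le2M$ now give (5).

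## 3 Sampling, Refinement and Selection for Graph-Based SSL

**Sampling.** We use effective-resistance sampling [5].

**Definition 1.** A *$q$-sample* of $\mathcal G$ keeps each edge $e$ independently with a fixed probability $\pi_e\ge\min\{1,qa_e\rho_e\}$ and gives it weight $a_e/\pi_e$.

The following example shows why one sample is not enough. Take two equal cliques of very heavy edges, labeled $+1$ and $-1$. Join them by a complete bipartite graph of light edges with total weight $x/(4\gamma)$, where $x=1$. With $l/2$ labels on each side, HFS predicts about $\pm1/(1+x)$ and has error about $(x/(1+x))^2$. The values $a_e\rho_e$ of the light edges sum to about $1$, so a sample of size $N$ keeps about $N/n$ of them. The sampled value of $x$, and with it the test error, fluctuates by order $\sqrt{n/N}$.

**Refinement and selection.** Select-HFS (Figure 1) maintains $15K$ independent samples, thinning them block by block as in [6]. The resistances are estimated by a separate process, which keeps the edges of the samples independent. Each group of 15 samples defines an approximate solver (Figure 2). This is the Newton–Schulz iteration for the inverse, with a different sample at each occurrence of the matrix. The labels are read only after the pass. For a large absolute constant $C_0$, the parameters are
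$$\Lambda=4+\tfrac12\ln(1+2nW),\qquad q=\Big\lceil\frac1{\varepsilon^{2}}+\frac{C_0\Lambda^2\ln(n/\delta)}{\varepsilon}\Big\rceil,\qquad K=\lceil16\ln(4/\delta)\rceil .$$

> **Figure 1: Select-HFS.**
> **Input:** edge stream, labels on $\mathcal S$, accuracy $\varepsilon$, confidence $\delta$, validation size $k$.
>
> 1. Start with $15K$ empty samples. For each block of $nq$ edges:
>    - Insert the block into every sample, with $\pi_e=1$.
>    - Update estimates $\tilde\rho_e$ of the resistances in the graph read so far.
>    - For each stored edge let $\pi_e'=\min\{\pi_e,qa_e\tilde\rho_e\}$. Keep each copy independently with probability $\pi'_e/\pi_e$, then set $\pi_e=\pi'_e$.
> 2. Give the surviving edges weight $a_e/\pi_e$. Split the samples into $K$ groups of 15.
> 3. Let $F_j^B$ denote $\mathrm{Refine}_3(D_By)$, computed with group $j$.
> 4. Draw a uniformly random $k$-subset $V\subseteq\mathcal S$. Choose $\hat\jmath$ to minimize $\sum_{v\in V}\big(F_j^{\mathcal S\setminus v}(v)-y(v)\big)^2$.
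> 5. Return $\tilde f=F_{\hat\jmath}^{\mathcal S}$.

> **Figure 2: $\mathrm{Refine}_d(z)$ for a training set $B$.**
> It uses $2^{d+1}-1$ samples in fixed roles: one sample $\mathcal H$ for itself, and half of the others for each recursive call.
>
> 1. If $d=0$, return $(L_{\mathcal H}+D_B)^+z$.
> 2. Otherwise let $x=\mathrm{Refine}_{d-1}(z)$, and return $x+\mathrm{Refine}_{d-1}\big(z-(L_{\mathcal H}+D_B)x\big)$.

## 4 Theoretical Analysis

We begin with the cost of the algorithm. As in [1], a number occupies one word and SDD systems are taken to be solved exactly. Call the resistance estimates *valid* if, after every block, each lies between the true resistance in the current graph and twice that value.

**Lemma 1.** *The estimates can be computed independently of the samples so that, with probability at least $1-\delta/4$, they are valid and the pass takes $O(Knq)$ words and $m\,\mathrm{polylog}(nW/\delta)$ time. The remaining work then consists of $8K(k+1)$ SDD systems with $O(nq)$ nonzeros each. Conditionally on valid estimates, the $15K$ graphs are independent $q$-samples of $\mathcal G$.*

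*Proof.* By [7, Theorem 1.1], one pass with $O(n\log n)$ words and $O(m\log^2n)$ time yields, with high probability, a $(1\pm0.1)$ spectral sparsifier of any given prefix of the stream. From the sparsifier, the method of [5] builds in nearly linear time a table of $O(n\log n)$ words. With high probability, this table answers resistance queries within a factor $1\pm0.1$ in $O(\log n)$ time. The rescaled median of $O(\log(n/\delta))$ independent copies is valid with probability $1-\delta/8$.

Given the tables, each $\pi_e$ is deterministic, and each copy of $e$ survives independently with probability $\pi_e$. Adding edges only lowers resistances, so $\pi_e\ge\min\{1,qa_e\rho_e\}$. In every graph $\sum_ea_e\rho_e\le n-1$, so $\sum_e\pi_e\le2nq$ after each block. By a Chernoff bound and a union bound, with probability $1-\delta/8$ every sample has at most $4nq$ edges after every block. Finally, $\mathrm{Refine}_3$ solves eight systems. ∎

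For fixed $\delta$ and $W\le n^{O(1)}$, the memory is $O(n/\varepsilon^2+n\log^3(n)/\varepsilon)$. This is within the budget of Sparse-HFS when $\varepsilon\le1/\log n$, and at most a factor $\log n$ above it otherwise. It is $O(n/\varepsilon^2)$ when $\varepsilon\le\log^{-3}n$. We can now state the main result.

**Theorem 1.** *Let $\mathcal G$ be any connected graph, $y\in[-M,M]^n$, $\gamma>0$ and $2\le l<n$. Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $1\le k\le\min\{l,u\}$. With probability at least $1-\delta$ over $\mathcal S$ and the algorithm, the output of Select-HFS satisfies*
$$R(\tilde f)\le R(\hat f)+CM^2\Big(\varepsilon^2\ln\frac1\delta+\frac{\varepsilon}{\sqrt k}\ln^2\frac1\delta\Big),\tag{6}$$
*where $\hat f$ is the exact HFS on $\mathcal G$ with the same $l$ labels.*

Nothing is gained, at fixed $\delta$, by taking $k$ above $\varepsilon^{-2}$. Once that many labels are available, an excess error of $\eta M^2$ costs $\widetilde O(n/\eta)$ words, whereas a single sample needs order $n/\eta^2$ edges in the example of Section 3.

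Since $R(\hat f)$ has coefficient one, every guarantee for exact HFS carries over to Select-HFS. In particular, a bound $R(\hat f_{\rm st})\le\widehat R(\hat f_{\rm st})+\Gamma$ for exact Stable-HFS combines with (5) and (6) into a bound of the form (1). In that bound $\lambda_n$ is absent and the stability terms do not depend on $\varepsilon$. For $l\le u$, the extra term from (5) has the same order $1/\Theta$ as the stability coefficient in [1]. Unlike the second term of (1), the term $\varepsilon^2$ does not decay with $l$. Theorem 2 shows that this is unavoidable in a bound that is uniform over graphs.

*Proof.* Condition on valid estimates. Let $p$ be the smallest even integer that is at least $\ln(8K/\delta)$. Then $p\le C\ln(1/\delta)$ and $2p+\ln n\le q$. For a sample $\mathcal H$, write $E=L_{\mathcal H}-L=\sum_e\xi_ea_eb_eb_e^\top$. The $\xi_e$ are independent and centered, and
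$$|\xi_e|\le\frac1{qa_e\rho_e},\qquad \mathbb E\xi_e^2\le\frac1{qa_e\rho_e}.\tag{7}$$

We use three standard tools. First, let $Y_e$ be independent centered vectors in a Hilbert space with $\|Y_e\|\le b$ and $\sum_e\mathbb E\|Y_e\|^2\le\sigma^2$. Then, by [19],
$$\Big\|\,\big\|\textstyle\sum_eY_e\big\|\,\Big\|_{L^s}\le C(\sigma\sqrt s+bs)\qquad(s\ge2).\tag{8}$$

Second, for fixed $\theta\in[-1,1]^{\mathcal E}$, let $\alpha(\theta)$ be the spectral norm of $L^{+/2}\big(\sum_e\theta_e\xi_ea_eb_eb_e^\top\big)L^{+/2}$. By (7), the summands have norm at most $1/q$ and total variance at most $1/q$. The matrix Bernstein inequality [20] gives
$$\mathbb P(\alpha(\theta)\ge t)\le2n\,e^{-qt^2/(2+t)},\qquad\text{hence}\qquad\|\alpha(\theta)\|_{L^{2p}}\le C\sqrt{\ln(n/\delta)/q}.\tag{9}$$
Call a graph $\mathcal H$ *good* if $\frac12L\preceq L_{\mathcal H}\preceq\frac32L$. By (9), all samples are good with probability at least $1-\delta/4$.

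Third, let $Z$ be centered, with variance $\sigma^2>0$ and $\mathbb EZ^4\le4\sigma^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-\ge\sigma/4$. The Cauchy–Schwarz and Paley–Zygmund inequalities then give
$$\mathbb P(Z<0)\ge\tfrac1{16},\qquad\mathbb P(Z\ge\sigma/8)\ge\tfrac1{64}.\tag{10}$$

In Steps 1–3 we fix a nonempty training set $B$ and drop it from the notation.

**Step 1 (a norm that survives sparsification).** Let $\|\psi\|_A^2=\psi^\top A\psi$, and define the *multiplier norm* and the *form norm* by
$$\|x\|_{\rm m}=\sup_{\psi\neq0}\frac{\|x\psi\|_A}{\|\psi\|_A},\qquad \|z\|_{\rm f}=\sup_{\psi\ne0}\frac{|\langle z,\psi^2\rangle|}{\|\psi\|_A^2}.$$
Multipliers on networks are studied in [21]. The estimate (12) below is a discrete version, with a logarithmic loss, of the relation between form bounds and multipliers found by Maz'ya and Verbitsky [22].

Taking $\psi=\chi_v$ shows that $\|x\|_\infty\le\|x\|_{\rm m}$. Polarization gives $|\langle z,\psi\psi'\rangle|\le\|z\|_{\rm f}\|\psi\|_A\|\psi'\|_A$. Expanding edge by edge gives the identity
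$$\|x\psi\|_A^2=\langle Ax,x\psi^2\rangle+\sum_{e=\{i,j\}}a_e\,x(i)x(j)(\nabla_e\psi)^2 .\tag{11}$$
Since $Af=Dy$, (3) and (11) imply $\|f\|_{\rm m}\le M$.

We claim that for every good $\mathcal H$, including $\mathcal G$ itself, the matrix $\tilde A=L_{\mathcal H}+D$ satisfies
$$\|\tilde A^{-1}z\|_{\rm m}\le4\Lambda\|z\|_{\rm f}\qquad\text{for all }z.\tag{12}$$

Fix $v$, and let $g=\tilde A^{-1}\chi_v\ge0$ and $t_0=1/\sum_ea_e$. Decompose
$$\sqrt g=\sqrt{g\wedge t_0}+\sqrt{g\vee t_0}-\sqrt{t_0}.$$
The total weight of $\mathcal H$ is at most $3/(2t_0)$, so the first part has $L_{\mathcal H}$-energy at most $3/2$. For the second part, let $\varphi=\ln(g\vee t_0)-\min\ln(g\vee t_0)\ge0$. Since $(\sqrt s-\sqrt t)^2\le\frac14(s-t)\ln(s/t)$, its energy is at most
$$\tfrac14\varphi^\top L_{\mathcal H}g\le\tfrac14\varphi^\top\tilde Ag=\tfrac14\varphi(v)\le\tfrac14\ln(1+2nW).$$
In the last inequality we used (4) for $\mathcal H$, which bounds $g(v)-g(i)$ by a resistance in $\mathcal H$, and thus by $2n/\min_ea_e$. Also $\mathbf 1^\top Dg=1$. Altogether,
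$$\|\sqrt g\|_{\tilde A}^2\le1+3+\tfrac12\ln(1+2nW)=\Lambda.$$

Now let $x=\tilde A^{-1}z$. Since $A\preceq2\tilde A$, we have $|x(v)|=|\langle z,(\sqrt g)^2\rangle|\le2\Lambda\|z\|_{\rm f}$. For $\|\psi\|_A=1$, identity (11) applied to $\mathcal H$ gives
$$\tfrac12\|x\psi\|_A^2\le\|z\|_{\rm f}\|x\psi\|_A+\tfrac32\|x\|_\infty^2 .$$
Hence $\|x\psi\|_A\le2\|z\|_{\rm f}+\sqrt3\|x\|_\infty\le4\Lambda\|z\|_{\rm f}$, because $\Lambda\geq 4$. This proves (12).

**Step 2 (expansion of the solver).** For a random matrix $U$, let
$$[U]=\sup_{\|x\|_{\rm m}\le1}\big\|\,\|Ux\|_{\rm m}\big\|_{L^{2p}},$$
where the supremum is over deterministic $x$. This is a norm, and $[UU']\le[U][U']$ when $U$ and $U'$ are independent.

On each edge $e=\{i,j\}$,
$$\nabla_ex\,\nabla_e(\psi^2)=2\nabla_e\psi\,\nabla_e(x\psi)-(x(i)+x(j))(\nabla_e\psi)^2 .$$
Multiply by $\xi_ea_e$ and sum. With $\theta_e=(x(i)+x(j))/(2\|x\|_\infty)$, we obtain
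$$\|Ex\|_{\rm f}\le2\big(\alpha(\mathbf 1)+\alpha(\theta)\big)\|x\|_{\rm m}.$$
Let $T=A^{-1}E$. Let $P_0=\tilde A^{-1}E$ if the sample is good, and $P_0=0$ otherwise. By (9), (12) and the choice of $q$,
$$[T],\ [P_0]\le C\Lambda\sqrt{\ln(n/\delta)/q}\le\sqrt\varepsilon .$$

When all samples are good, substitution in Figure 2 shows that $\mathrm{Refine}_d(Ax)=(I-P_d)x$, where
$$P_d=P''P'+(I-P'')T(I-P')=T+P''P'-P''T-TP'+P''TP'.\tag{13}$$
Here $P'$ and $P''$ are the copies of $P_{d-1}$ from the two recursive calls, and $P',P'',T$ are independent. From now on we analyze $F^B=(I-P_3)f^B$. When all samples are good, this is the algorithm's candidate for every $B$.

Define $Q_d$ by the same recursion and the same samples, starting from $Q_0=0$. In (13), every term other than $T$ is a product of at least two independent factors. Replacing these factors one at a time shows, by induction on $d\le3$, that
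$$[P_d],\,[Q_d]\le C\varepsilon^{1/2},\qquad[P_d-Q_d]\le C\varepsilon^{(d+1)/2}.\tag{14}$$
In particular $[P_3-Q_3]\le C\varepsilon^2$. Moreover, $Q_3$ equals the top-level $T$ plus a bounded number of signed products, each of at least two independent copies of $T$.

**Step 3 (the excess loss is linear up to $\varepsilon^2$).** To bound these products without logarithmic losses, we use a third norm. Fix $v$, let $g=A^{-1}\chi_v$, and set
$$\|x\|_{(v)}^2:=2\langle gx,Ax\rangle=x(v)^2+\sum_{e=\{i,j\}}a_e(g(i)+g(j))(\nabla_ex)^2+\langle Dg,x^2\rangle.\tag{15}$$
The equality follows by pairing $g$ with the identity
$$2x(i)(Ax)(i)-(Ax^2)(i)=\sum_ja_{ij}(x(i)-x(j))^2+D_{ii}x(i)^2.$$
So (15) is a Hilbert norm that dominates $|x(v)|$. Since $g(w)D_{ww}=h_w(v)$, (3) gives $\|f\|_{(v)}^2\le2M^2$ and $\|h_w\|_{(v)}^2\le2h_w(v)$.

With $\phi_e=A^{-1}b_e$, we have $Tx=\sum_e\xi_ea_e(\nabla_ex)\phi_e$. By (4),
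$$\|\phi_e\|_{(v)}^2=2\big(g(i)\phi_e(i)-g(j)\phi_e(j)\big)\le2\rho_e(g(i)+g(j)).$$
Together with (7) and (15), this gives $\mathbb E\|Tx\|_{(v)}^2\le\frac2q\|x\|_{(v)}^2$.

Let a dot denote the derivative at $t=0$ when $L$ is replaced by $L+tE$, where $E$ comes from the top-level sample. Then $\dot r=\dot f=-Tf$ and $\dot h_w=-Th_w$, so
$$\|\dot r(v)\|_{L^2}\le2M\varepsilon,\qquad\|\dot h_w(v)\|_{L^2}\le2\varepsilon\sqrt{h_w(v)}.\tag{16}$$

We also need to bound the summands of $Tx$. By duality, multiplication by $x$ has norm $\|x\|_{\rm m}$ with respect to $\|\cdot\|_{A^{-1}}$ as well. From $(\nabla_ex)\chi_i=xb_e-x(j)b_e$ and $\|b_e\|_{A^{-1}}^2\le\rho_e$, we get
$$(\nabla_ex)^2(A^{-1})_{ii}\le4\rho_e\|x\|_{\rm m}^2,$$
and likewise for $j$. By (4), $g(i)\le(A^{-1})_{ii}$. Hence each summand has $\|\cdot\|_{(v)}$-norm at most $4\|x\|_{\rm m}/q$, and (8) yields
$$\big\|\,\|Tx\|_{(v)}\big\|_{L^{2p}}\le C\Big(\sqrt{p/q}\,\|x\|_{(v)}+\frac pq\|x\|_{\rm m}\Big).$$
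Iterate this inequality from $x=f$, using $[T]\le1$ and $p\le q$. One copy of $T$ gives the bound $CM\sqrt{p/q}$. A product of two or more independent copies, boundedly many, gives $CMp/q$. With (14), the error $\Delta=F(v)-f(v)$ therefore satisfies
$$\|\Delta-\dot r(v)\|_{L^{2p}}\le CMp\varepsilon^2,\qquad\|\Delta\|_{L^{2p}}\le CM\sqrt p\,\varepsilon .$$

Define the excess loss and its linear part by
$$X(B,v)=(F^B(v)-y(v))^2-r^B(v)^2,\qquad Z(B,v)=2r^B(v)\,\dot r^B(v).$$
Since $X=2r\Delta+\Delta^2$ and $|r|\le2M$, for every $B$ and $v$,
$$\|X(B,v)-Z(B,v)\|_{L^p}\le CM^2p\varepsilon^2.\tag{17}$$
By (4) and (7), $Z(B,v)$ is a linear form in $\xi$ whose terms are bounded by $8M^2/q$. By (16), its standard deviation is at most $8M^2\varepsilon$.

**Step 4 (leave-one-out estimates the linear part).** We prove that
$$\Big\|\frac1k\sum_{v\in V}Z(\mathcal S\setminus v,v)-\frac1u\sum_{v\in\mathcal T}Z(\mathcal S,v)\Big\|_{L^p}\le CM^2\Big(p\varepsilon^2+\frac{p^2\varepsilon}{\sqrt k}\Big).\tag{18}$$
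The argument extends the second-moment method of Rogers and Wagner [23]. Its purpose is to retain the factor $\varepsilon$ in the last term.

Let $s_1,\dots,s_l,t_1,\dots,t_k$ be the first entries of a random ordering of the nodes, with $\mathcal S=\{s_1,\dots,s_l\}$ and $V=\{s_1,\dots,s_k\}$. Put
$$d_i=Z(\mathcal S\setminus s_i,s_i)-Z(\mathcal S\setminus s_i,t_i),\qquad d_i'=Z(\mathcal S\setminus s_i,t_i)-Z(\mathcal S,t_i).$$
The difference in (18) equals
$$\frac1k\sum_i(d_i+d_i')+\Big(\frac1k\sum_iZ(\mathcal S,t_i)-\frac1u\sum_{v\in\mathcal T}Z(\mathcal S,v)\Big).$$
Given $\mathcal S$ and $\xi$, the bracket is the error of a mean sampled without replacement. Its moments are at most those for sampling with replacement [24, Theorem 4]. By the Marcinkiewicz–Zygmund inequality and (8), its $L^p$ norm is at most
$$C\sqrt{p/k}\,\max_{B,v}\|Z(B,v)\|_{L^p}\le CM^2p\varepsilon/\sqrt k.$$

For fixed nodes, regard $d_i$ and $d_i'$ as vectors in the Hilbert space of linear forms in $\xi$, with norm $|Y|_\xi=(\mathbb E_\xi Y^2)^{1/2}$. Applying (8) conditionally on the nodes reduces (18) to
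$$\mathbb E\Big|\sum_id_i\Big|_\xi^p,\quad\mathbb E\Big|\sum_id_i'\Big|_\xi^p\ \le\ \big(CM^2\varepsilon p^{3/2}\sqrt k\big)^p.\tag{19}$$
If $l<2p$, this follows from $|Z|_\xi\le8M^2\varepsilon$ and $k\le l$. So assume $l\ge2p$.

*Removing a label.* For a function $\Phi$ of the training set, let $\partial_w\Phi(B)=\Phi(B)-\Phi(B\setminus w)$. Subtracting the linear systems for $B$ and $B\setminus w$ gives, for distinct $w,w'\in B$,
$$\partial_wr^B(v)=-h_w^B(v)\,r^{B\setminus w}(w),\qquad\partial_wh_{w'}^B(v)=-h_w^B(v)\,h_{w'}^{B\setminus w}(w).\tag{20}$$
In particular, $h^B_{w'}$ decreases as $B$ grows. These identities also hold for $L+tE$ with $t$ small, so they can be differentiated.

Consider a product of two values of $r$ and $\nu$ values $\eta_1,\dots,\eta_\nu$ of $h$, with arbitrary training sets. By (3) and (16), its derivative has $|\cdot|_\xi$-norm at most
$$8(\nu+1)M^2\varepsilon\sqrt{\eta_1\cdots\eta_\nu}.\tag{21}$$

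*An exchangeability bound.* Fix $J\subseteq I\subseteq\{1,\dots,k\}$ with $|I|\le p$, and let $B_0=\mathcal S\setminus\{s_i:i\in I\}$. For each $j\in J$, let $o_j$ be a prescribed one of the variables $t_1,\dots,t_k$ or $s_i$ with $i\in I\setminus j$. We claim that
$$\mathbb E\prod_{j\in J}\sqrt{h_{s_j}^{B_0\cup s_j}(o_j)}\le(2p/l)^{|J|/2}.\tag{22}$$

Choose disjoint subsets $B_j\subseteq B_0$, $j\in J$, by position in the ordering, each of size $\lfloor l/(2p)\rfloor$. By monotonicity we may replace the $j$-th value of $h$ by $\eta_j=h_{s_j}^{B_j\cup s_j}(o_j)$. Let $J_1$ contain those $j$ for which $o_j=s_i$ with $i<j$, and let $J_2=J\setminus J_1$.

In $\prod_{J_1}\eta_j$, take the largest index $j$ and average over the order of the nodes in $B_j\cup s_j$. No other factor depends on this order. By (3), $\eta_j$ averages to $1/(|B_j|+1)\le2p/l$. Repeating gives $\mathbb E\prod_{J_1}\eta_j\le(2p/l)^{|J_1|}$. The same holds for $J_2$, starting from the smallest index. The Cauchy–Schwarz inequality now gives (22).

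*Expanding the moments.* Write $|\sum_id_i|_\xi^p$ as the sum, over tuples $(i_1,\dots,i_p)$, of
$$\Psi=\langle d_{i_1},d_{i_2}\rangle_\xi\cdots\langle d_{i_{p-1}},d_{i_p}\rangle_\xi .$$
Fix a tuple. Let $I$ be its set of indices, and $J$ the set of indices that occur exactly once. For $J'\subseteq J$, let $\Psi(J')$ be obtained by deleting $\{s_j:j\in J'\}$ from all training sets in $\Psi$. If $j\in J'$, exchanging $s_j$ and $t_j$ reverses the sign of the vector with index $j$ and leaves the others unchanged. Thus $\mathbb E\Psi(J')=0$ for $J'\ne\emptyset$, and
$$\mathbb E\Psi=\mathbb E\sum_{J'\subseteq J}(-1)^{|J'|}\Psi(J')=\mathbb E\Big(\prod_{j\in J}\partial_{s_j}\Big)\Psi,$$
where the operators act only on training sets.

Since $Z$ is the derivative of $r^2$, $\Psi$ is a signed sum of $2^p$ expressions, each multilinear in $p$ products of the form $r\cdot r$. Apply the operators $\partial_{s_j}$ one at a time, using the discrete product rule and (20). Each application turns a term into at most $3p$ terms, each with one new factor $h_{s_j}$. It does not act on the product that comes from $d_j$, whose training sets omit $s_j$. Consequently the factor $h_{s_j}$ is never evaluated at $s_j$.

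We end with at most $2^p(3p)^{|J|}$ terms. For every $j\in J$, each term contains exactly one factor $h_{s_j}^{B'}(o_j)$, where $B'\supseteq B_0\cup s_j$ and $o_j$ is as in (22). By (21), monotonicity and (22),
$$|\mathbb E\Psi|\le(CM^2\varepsilon)^p\,p^{|J|}\,(2p/l)^{|J|/2}.\tag{23}$$
Likewise, (20) and (21) give $|d_i'|_\xi\le32M^2\varepsilon\sqrt{h_{s_i}^{\mathcal S}(t_i)}$. By (22) with $o_j=t_j$, the expectation $\mathbb E\,|d'_{i_1}|_\xi\cdots|d'_{i_p}|_\xi$ obeys the bound (23) too.

A tuple with $|J|=\nu$ has at most $(p-\nu)/2$ repeated indices. So there are at most $2^pk^{(p+\nu)/2}p^{p-\nu}$ such tuples. Summing (23), both moments in (19) are at most
$$(CM^2\varepsilon)^p\,p^p\,k^{p/2}\sum_{\nu=0}^p(2pk/l)^{\nu/2}.$$
Since $k\le l$, this proves (19), and hence (18).

**Step 5 (selection).** For candidate $j$, let $X_j$ and $Z_j$ be the averages of $X(\mathcal S,v)$ and $Z(\mathcal S,v)$ over $v\in\mathcal T$. Let $\widehat X_j$ be the average of $X(\mathcal S\setminus v,v)$ over $v\in V$. Then $X_j=R(F_j^{\mathcal S})-R(\hat f)$. When all samples are good, the algorithm minimizes $\widehat X_j$, because the subtracted losses do not depend on $j$.

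Let $\zeta=CM^2(p\varepsilon^2+p^2\varepsilon/\sqrt k)$. By (17), (18) and Markov's inequality, with probability at least $1-2Ke^{-p}\ge1-\delta/4$,
$$|X_j-Z_j|\le\zeta\quad\text{and}\quad|\widehat X_j-Z_j|\le\zeta\qquad\text{for all }j.$$
On this event, $X_{\hat\jmath}\le\min_jZ_j+3\zeta$.

Given $\mathcal S$, the $Z_j$ are independent. Each is a sum of independent centered terms bounded by $b=8M^2/q$. Let $\sigma^2$ be its variance. If $\sigma\le b$, Cantelli's inequality gives $\mathbb P(Z_j\le b)\ge\frac12$. If $\sigma>b$, then $\mathbb EZ_j^4\le3\sigma^4+b^2\sigma^2\le4\sigma^4$, and (10) gives $\mathbb P(Z_j<0)\ge\frac1{16}$. Hence $\min_jZ_j\le8M^2\varepsilon^2$, except with probability $(15/16)^K\le\delta/4$.

We have excluded four events: invalid estimates, a sample that is not good, a large deviation, and a large $\min_jZ_j$. Each has probability at most $\delta/4$, which proves (6). ∎

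## 5 A Matching Lower Bound

We now consider arbitrary randomized algorithms that read the edges once and then receive $\mathcal S$ and its labels. Both Sparse-HFS and Select-HFS work in this model. The algorithm need not store a graph, and its running time is unrestricted.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every $\gamma>0$ and all integers with $C\le l\le cn$ and $1\le d\le cn$. Suppose an algorithm keeps at most $c\,nd\log_2(n/d)$ bits during the pass. Then there are a connected graph with $W\le n^{10}$, an order of its edges, and labels in $[-1,1]$ such that, with probability at least $c$,*
$$R(\tilde f)\ge R(\hat f)+c\Big(\frac1d+\frac1{\sqrt{dl}}\Big).$$

Let $n\log^6n\le N\le n^{2-\Omega(1)}$, with words of $O(\log n)$ bits, and fix a small $\delta$. Such words suffice to store the samples when the weights are polynomially bounded integers, after rounding the $\pi_e$ up to powers of two. Apply Theorem 1 with $\varepsilon^2\asymp n/N$ and $k=l$, and Theorem 2 with $d\asymp N/n$. For $C\le l\le cn$, the optimal excess error is then $\Theta\big(n/N+\sqrt{n/(Nl)}\big)$, with no logarithmic gap.

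*Proof.* We draw the instance at random, independently of $\mathcal S$. By averaging, it suffices to treat deterministic algorithms. As in the sketching lower bounds of [12], random neighborhoods come first in the stream, and the query about them comes later. Scaling all weights is equivalent to changing $\gamma$, so we may assume $\gamma l=n^{-8}$.

**Step 1 (the instance).** Let $\kappa=\lfloor n/(8d)\rfloor$ and $n_0=d\kappa\in[n/16,n/8]$. There are $n_0$ *anchors*, indexed by $[d]\times[\kappa]$, and $n_0$ *mixers*. The first part of the stream joins each mixer $i$, by unit edges, to the anchors $(j,U_{ij})$ for $j\in[d]$. The $U_{ij}$ are independent and uniform on $[\kappa]$. Let $\Pi$ be the memory state after this part.

The second part partitions the nodes into clusters and connects each cluster by a star of edges of weight $n^8$.

- There are $2l$ *small clusters* of size $\lfloor n/(4l)\rfloor$. Cluster $t$ consists of a mixer $i_t$ and a fixed set of new nodes. The $i_t$ are distinct and uniformly random.
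- There are two *large clusters*, positive and negative, joined by one unit edge. Each contains a fixed set of at least $n/8$ new nodes. Every anchor joins one of them according to an independent uniform sign $z(j,\cdot)$. The unused mixers join the positive one.

The large clusters have labels $\pm\frac12$. All nodes of small cluster $t$ have the same label $\sigma_t\in\{\pm1\}$. Given the graph, the $\sigma_t$ are independent with means
$$\mu_t=\frac1{2d}\sum_{j=1}^dz(j,U_{i_tj}).$$
Let $\mathcal J$ be the set of small clusters that miss $\mathcal S$, so that $l\le|\mathcal J|\le2l$. Let $f^\star$ equal $\mu_t$ on each cluster $t\in\mathcal J$, and $y$ elsewhere.

Except with probability $2(7/8)^l$, both large clusters meet $\mathcal S$. Assume that they do. Comparing $\hat f$ with $y$ in (2) gives
$$\hat f^\top L\hat f+n^8\|I_{\mathcal S}(\hat f-y)\|_2^2\le4n^2.$$
So $\hat f$ varies by at most $4n^{-3}$ within a cluster, and it is within $6n^{-3}$ of $y$ on every cluster that meets $\mathcal S$. For $t\in\mathcal J$, summing the equations $(L\hat f)(v)=0$ over the cluster shows that $\hat f(i_t)$ is the mean of $\hat f$ over the $d$ anchors of $i_t$. Therefore $\|\hat f-f^\star\|_\infty\le10n^{-3}$ and $|R(\hat f)-R(f^\star)|\le40n^{-3}$.

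**Step 2 (the algorithm cannot estimate $\mu$).** Equip $\mathbb R^{\mathcal J}$ with the averaged inner product $\langle x,x'\rangle=|\mathcal J|^{-1}\sum_tx_tx'_t$. Let $x_t$ be the mean of $\tilde f$ over cluster $t\in\mathcal J$. The vector $x$ is a function of
$$\mathcal V=\big(\Pi,\ z,\ (i_t)_t,\ \mathcal S,\ (U_{i_t\cdot},\sigma_t)_{t\notin\mathcal J}\big).$$
Let $\nu_{ij}$ be the conditional law of $U_{ij}$ given $\mathcal V$. It depends only on $\Pi$ and the revealed rows of $U$. In particular, it depends neither on $z$ nor on $(i_t)_{t\in\mathcal J}$.

By independence and subadditivity of entropy, the deficits $\log_2\kappa-\mathbb EH(\nu_{ij})$, summed over the unrevealed entries, total at most the number $s$ of bits in $\Pi$. Fano's inequality gives
$$\|\nu_{ij}\|_2^2\le\|\nu_{ij}\|_\infty\le\frac{1+\log_2\kappa-H(\nu_{ij})}{\log_2\kappa}.$$

Let $\bar\mu_t=\mathbb E[\mu_t\mid\mathcal V]$ and $\tau=1/(2\sqrt d)$. Averaging $\bar\mu_t^2$ over $z$ gives $(4d^2)^{-1}\sum_j\|\nu_{i_tj}\|_2^2$. Given $\mathcal S$, $\mathcal J$ and $(i_t)_{t\notin\mathcal J}$, each remaining $i_t$ is uniform on at least $n_0-2l\ge n_0/2$ mixers. Hence, for $c$ small enough,
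$$\mathbb E\|\bar\mu\|^2\le\tau^2\,\frac{1+2s/(n_0d)}{\log_2\kappa}\le\frac{\tau^2}{12}.$$
Each $\mu_t$ is a scaled sum of $d$ independent signs. So $\mathbb E\|\mu\|^2=\tau^2$ and $\mathbb E\|\mu\|^4\le3\tau^4$, and Hölder's inequality gives $\mathbb E\|\mu\|\ge\tau/\sqrt3$.

Let $\omega=x/\|x\|$, with $\omega=0$ if $x=0$, and let $Y=\frac12(\|\mu\|-\langle\omega,\mu\rangle)$. Then $0\le Y\le\|\mu\|$. Also $Y\le\|x-\mu\|$, because $2Y=\|\mu\|-\|x\|+\langle\omega,x-\mu\rangle$. Since $\mathbb E\langle\omega,\mu\rangle=\mathbb E\langle\omega,\bar\mu\rangle\le\tau/\sqrt{12}$, we have $\mathbb EY\ge\tau/(4\sqrt3)$. The Paley–Zygmund inequality yields
$$\mathbb P\big(\|x-\mu\|\ge\tau/14\big)\ge1/192 .$$

**Step 3 (excess error).** The function $f^\star$ makes no error outside the clusters of $\mathcal J$. These clusters contain a fraction $\vartheta\ge\frac18$ of $\mathcal T$. Jensen's inequality within each of them gives
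$$R(\tilde f)-R(f^\star)\ge\vartheta\big(\|x-\mu\|^2+2\Xi\big),\qquad\Xi=-\langle x-\mu,\sigma-\mu\rangle .$$
Given $\mathcal V$ and $U$, the variables $\sigma_t-\mu_t$ for $t\in\mathcal J$ are independent and centered. They have variance at least $\frac34$ and are bounded by $\frac32$. So $\Xi$ has variance at least $3\|x-\mu\|^2/(8l)$, and its fourth moment is at most three times its squared variance. By (10), $\Xi\ge c\|x-\mu\|/\sqrt l$ with conditional probability at least $1/64$.

Combining the three steps, with probability at least $(192\cdot64)^{-1}-2(7/8)^l$,
$$R(\tilde f)-R(\hat f)\ge c\big(\tau^2+\tau/\sqrt l\big)-40n^{-3}.$$
Since $l\ge C$ and $d\le cn$, the theorem follows. ∎

## 6 Conclusions and Future Work

We showed that one pass with $N$ words costs $\Theta(n/N+\sqrt{n/(Nl)})$ in test error relative to the exact harmonic function solution. The guarantee needs no spectral gap and no lower bound on the regularization. With enough labels, the loss is quadratically smaller than both the error of the predictions and the loss from a single sampled sparsifier.

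Several questions remain. The two bounds match up to constants only for $N\ge n\log^6n$, and we have not optimized the dependence on $\delta$ and $W$. Validation takes $O(k\log(1/\delta))$ solves after the pass, against one for Sparse-HFS, so it would be useful to share work between them. The constants in the proof are large, and we have not evaluated the algorithm experimentally. Finally, Theorem 1 uses the stream only to obtain independent $q$-samples, so it would extend to any setting that provides them, which may include streams with edge deletions.
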